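# Optimal Regret for Bandits with Concave Aggregated Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with concave aggregated reward (BCAR), each pull adds a hidden random value to a running total, and the agent sees only the resulting increase of an unknown concave function of that total. For $K$ arms and $T$ rounds, Yu et al. [2024] bound the ratio of regret to optimal reward by $\tilde O((K/T)^{1/3})$ when the best mean value $\mu^*$ is unknown. We give an algorithm with one parameter $\gamma\ge\sqrt{K/T}$ whose ratio is
$$O\Big(\gamma+\sqrt{K/(\mu^*T)}+e^{-\gamma\mu^*T/(32K)}\Big).$$
For fixed $\mu^*$ and $\gamma=\sqrt{K/T}$, this is $O(\sqrt{K/T})$, with no logarithmic factor. All three terms are necessary: for every algorithm, a single choice of $\gamma$ matches its worst-case guarantees up to a universal constant, simultaneously on all classes $\{\mu^*\ge\nu\}$ with $\nu\le1/2$.

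## 1 Introduction

The classical multi-armed bandit adds up the payoffs of its rounds. This is a poor model when returns diminish. An advertising campaign, for example, reaches fewer new customers as it goes on, so a weak advertisement shown early can appear better than a strong one shown late. Yu et al. [2024] introduced BCAR to describe such situations. They measure an algorithm by its *relative regret*, the fraction of the optimal reward that it loses.

Their main theorem concerns the *fundamental case*, where nothing is known about $\mu^*$. It gives relative regret $O((K\log T/T)^{1/3}\log K)$. In the *parametric case*, the agent is told that $\mu^*\ge1/\sigma$, and their bound is $O(\sigma\sqrt{K/T}\log T)$. They observe the classical lower bound $\Omega(\sqrt{K/T})$ and ask for a lower bound for the fundamental case. We settle both cases up to universal constants.

**Challenges.** (1) The slope of the reward function can fall by an arbitrary factor, and a falling slope looks much like a poor choice of arms. (2) Rewards do not reveal the scale of the values, so the agent cannot rule out an arm with rare, very large rewards. (3) Union bounds over arms and restarts after changes of slope both introduce logarithmic factors.

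**Contributions.** (1) Our algorithm PMD-BCAR (probing and mirror descent) has relative regret $O(\sqrt{K/(\mu^*T)})$ for every $\mu^*\ge16\sqrt{K/T}\log(T/K)$, without knowing $\mu^*$. Both the rate and the range are optimal up to constants. (2) We prove a lower bound for the fundamental case. Together with the upper bound, it determines the whole trade-off between large and small $\mu^*$. (3) We show that the minimax relative regret of the parametric case is $\Theta(\min\{1,\sqrt{K\sigma/T}\})$ for $\sigma\ge2$. This improves the earlier bound by a factor $\sqrt\sigma\log T$.

## 2 Problem Formulation and Preliminaries

An instance consists of a nondecreasing concave function $f:[0,\infty)\to[0,\infty)$, not identically zero, and $K\ge2$ distributions on $(0,1]$. Let $V_a$ have the distribution of arm $a$, and let $\mu_a=\mathbb EV_a$. Let $a^*$ be an arm with the largest mean $\mu^*$. The agent knows only $K$ and $T$. We assume $T\ge4K$ and write $n=T/K$. Starting from $S_0=0$, round $t$ runs as follows.

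- The agent pulls an arm $a_t$. A fresh hidden *value* $v_t$ is drawn from that arm, and $S_t=S_{t-1}+v_t$.
- The agent observes the *reward* $r_t=f(S_t)-f(S_{t-1})$.

Let $f'$ denote the right derivative. Concavity gives
$$f'(S_t)v_t\le r_t\le f'(S_{t-1})v_t,\tag{1}$$
where we use the upper bound only for $t\ge2$. We write $\mathbb E_t$ for expectation given all arms and values before round $t$. Logarithms are natural unless a base is shown.

**Regret.** Let $\mathrm{OPT}=\max_{a_1,\dots,a_T}\mathbb Ef(S_T)$. The relative regret of an algorithm is $1-\mathbb Ef(S_T)/\mathrm{OPT}$. By Jensen's inequality, $\mathrm{OPT}\le f(\mu^*T)$, with equality for linear $f$. For an algorithm $A$, let $W_A(\nu)$ be the supremum of its relative regret over all instances with $\mu^*\ge\nu$.

**Theorem 1.** *Let $A$ be any algorithm, possibly randomized, and put $\gamma_A=W_A(1/2)$. For every $0<\nu\le1/2$,*
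$$W_A(\nu)\ge\max\Big\{\gamma_A,\ \ \tfrac1{120}\min\{1,(\nu n)^{-1/2}\},\ \ \tfrac1{20}e^{-12\gamma_A\nu n}\Big\}.$$

*Proof.* The first bound holds because $W_A$ is nonincreasing. For the other two, take $f(s)=s$ and let $N_a$ be the number of pulls of arm $a$.

The second bound uses the standard argument of Auer et al. [2002]. In a base instance, every arm has value $1$ with probability $\nu$ and value $\nu$ otherwise. Some arm $a$ has $\mathbb EN_a\le n$. Raise its probability of value $1$ to $(1+\epsilon)\nu$, where $\epsilon=\frac16\min\{1,(\nu n)^{-1/2}\}$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the divergence between the laws of the two histories is therefore at most $4\nu\epsilon^2n\le1/9$. By Pinsker's inequality, their total variation distance is at most $1/4$. In the new instance, the other arms thus receive at least $T-n-T/4\ge T/4$ pulls in expectation. Their gap is at least $\nu\epsilon/2$, and $\nu\le\mu^*\le5\nu/2$. So the relative regret is at least $\epsilon/20$.

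The third bound uses a rare large value, as in Hadiji and Stoltz [2023]. We may assume $\gamma_A\le1/8$, since otherwise the first bound is stronger. Let arm 1 always have value $\nu$, and let all other arms always have value $\nu/2$. This produces the same rewards as the values $1$ and $1/2$ with the function $s\mapsto\nu s$. Its relative regret is therefore at most $\gamma_A$. Hence some $a\ne1$ has
$$\mathbb EN_a\le2\gamma_AT/(K-1)\le4\gamma_An,$$
and $N_a\le8\gamma_An$ with probability at least $1/2$.

Now replace each value of arm $a$ by $1$, independently with probability $\nu$. Its mean becomes at least $5\nu/4$. With probability at least $(1-\nu)^{8\gamma_An}\ge e^{-12\gamma_A\nu n}$, none of its first $\lfloor8\gamma_An\rfloor$ values is replaced. This event is independent of the agent's randomness. So in the new instance, $N_a\le8\gamma_An\le T/2$ with probability at least $\frac12e^{-12\gamma_A\nu n}$. Every other arm has mean at most $\frac45\mu^*$, and the bound follows. □

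Taking $\nu=K/T$ shows that no vanishing bound can hold uniformly in $\mu^*$. The main theorem of Yu et al. displays no dependence on $\mu^*$, so we read it as a statement for fixed $\mu^*$.

**Concentration.** Ville's inequality states that a nonnegative supermartingale with constant initial value $Z_0$ satisfies $\mathbb P(\sup_tZ_t\ge y)\le Z_0/y$. Let $X_t\in[0,1]$ be adapted, and put $\xi_t=\mathbb E_tX_t$. Convexity gives $\mathbb E_te^{-X_t}\le e^{-\xi_t/2}$ and $\mathbb E_te^{X_t}\le e^{2\xi_t}$. Hence
$$\mathbb P\Big(\exists k:\sum_{t\le k}(\xi_t/2-X_t)\ge z\Big)\le e^{-z},\qquad \mathbb P\Big(\exists k:\sum_{t\le k}(X_t-2\xi_t)\ge z\Big)\le e^{-z}.\tag{2}$$
Both bounds also hold conditionally, for sums that begin after a stopping time.

## 3 Fundamental Case

Throughout this section, $\mu=\mu^*$.

**Key idea.** We run mirror descent on rewards divided by a *scale* $c$. The scale should stay above $\mu f'(S_t)$ without exceeding it by much. We lower it only when a short greedy *probe* certifies that this is safe. Slopes only fall, so a certificate never expires. Its correctness depends on the best arm alone, so no union bound over arms is needed.

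To handle rare large rewards, the learner restarts with more cautious parameters when a normalized reward exceeds a cap. If the best arm has large rewards that have not yet been seen, a log-barrier keeps the chance of seeing one high enough to limit the loss.

Fix $\gamma\in[n^{-1/2},1/2]$ and put $\lambda=\log(1/\gamma)$. For each *level* $j\ge0$, define
$$\gamma_j=2^j\gamma,\qquad\kappa_j=\gamma_j^2n,\qquad\alpha_j=\gamma_jn\sqrt K,\qquad B_j=\gamma_jn/\lambda.$$
On the interior of the probability simplex, let
$$\psi_j(p)=-\sum_a\big(2\alpha_j\sqrt{p_a}+B_j\log p_a\big),\qquad D_j(u,p)=\psi_j(u)-\psi_j(p)-\langle\nabla\psi_j(p),u-p\rangle.$$

**Algorithm 1: PMD-BCAR($\gamma$)**

1. Run Probe($N$) 13 times, where $N=\lceil\gamma n\rceil$. Let $\theta_i$ be the output of the $i$-th run and $M_i$ its largest single reward.
2. Set $Q=\min_{1\le i\le6}M_{2i}/\theta_{2i+1}$, $m=\lceil\gamma^2n+144\lambda Q\rceil$ and $L=2Km$. Set $c=4\theta_{13}$ and $j=0$, and let $p$ be uniform.
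3. Play a *block* of $L$ rounds. In each round, draw $a_t\sim p$ and put $x_t=r_t/c$.
   - If $x_t>\kappa_j$ (an *overflow*), increase $j$ by one and reset $p$ to uniform.
   - Otherwise, replace $p$ by the distribution $p'$ that maximizes $x_tp'_{a_t}/p_{a_t}-D_j(p',p)$.
4. If the sum of $x_t$ over this block is less than $L/256$, run Probe($m$), and halve $c$ if the output is at most $c/8$.
5. Return to line 3, keeping $p$ and $j$. Play stops after round $T$.

**Algorithm 2: Probe($k$)**

1. Pull every arm $k$ times.
2. For $i=1,\dots,Kk$, let $\vartheta_i$ be the largest average reward of any arm within this probe, and pull an arm that attains it.
3. Return $\theta=\min_i\vartheta_i$.

The algorithm has two phases.

- **Calibration phase** (lines 1–2). Long probes find an initial scale and a safe length for later probes.
- **Main phase** (lines 3–5). Blocks learn the arms, and probes track the slope. Each block or probe lasts $L$ rounds unless the horizon cuts it off.

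If a reward is ever zero, then $f$ is constant from that point on, and the agent may continue arbitrarily.

**Definition 1.** Let $\tau=\max_a\inf\{y\ge0:\mathbb P(V_a>y)\le\mu/4\}$.

Values are positive, so $0<\tau\le1$. Some arm has $\mathbb P(V_a\ge\tau)\ge\mu/4$. Every arm has $\mathbb P(V_a>\tau)\le\mu/4$, and therefore
$$\mathbb E\min\{V_a,\tau\}\ge\mu_a-\mu/4.\tag{3}$$

**Definition 2.** A run of Probe($k$) is *sound* if, from its $k$-th pull of $a^*$ onwards, the average value of $a^*$ within the run is always at least $\mu/4$.

**Lemma 1.** *Consider a run of Probe($k$) that ends in round $t$ and returns $\theta$.*

*(a) Its total reward is at least $Kk\theta$.*

*(b) If it is sound, then $\theta\ge\mu f'(S_t)/4$.*

*(c) Given the history before the run, it is unsound with probability at most $e^{-k\mu/(8\tau)}$.*

*Proof.* (a) Suppose an arm is pulled $\ell\ge1$ times in line 2. Just before the last of these pulls, it has $k+\ell-1\ge\ell$ rewards, with average at least $\theta$. Its total reward is therefore at least $\ell\theta$. Sum over the arms.

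(b) By (1), the average reward of $a^*$ is at least $\mu f'(S_t)/4$ throughout line 2.

(c) Apply (2) with $X_s=\mathbf 1\{a_s=a^*\}\min\{v_s,\tau\}/\tau$. By (3), $\xi_s\ge3\mu/(4\tau)$ at each pull of $a^*$. If its average value is below $\mu/4$ after $i\ge k$ pulls, then $\sum(\xi_s/2-X_s)\ge i\mu/(8\tau)$ at that time. □

**Definition 3.** The *good event* $\mathcal E$ is the event that each of the 13 calibration probes is sound, contains a value at least $\tau$, and has total value at most $6\mu KN$.

For one probe, these three conditions fail with probabilities at most $e^{-\mu N/8}$, $e^{-\mu N/4}$ and $e^{-2\mu KN}$. This follows from Lemma 1(c), Definition 1 and (2), respectively. Thus
$$\mathbb P(\mathcal E^c)\le39e^{-\gamma\mu n/8}.\tag{4}$$

**Theorem 2.** *There is a universal constant $C$ such that, for every instance and every $\gamma\in[\sqrt{K/T},1/2]$, PMD-BCAR($\gamma$) satisfies*
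$$1-\frac{\mathbb Ef(S_T)}{\mathrm{OPT}}\le1-\frac{\mathbb Ef(S_T)}{f(\mu^*T)}\le C\left(\gamma+\sqrt{\frac K{\mu^*T}}+\exp\Big(-\frac{\gamma\mu^*T}{32K}\Big)\right).$$

*Proof.* The first inequality follows from $\mathrm{OPT}\le f(\mu T)$. The second is trivial for large $C$ unless
$$\gamma\le10^{-6}\quad\text{and}\quad\gamma\mu n\ge1,\tag{5}$$
so we assume (5). Calibration then takes $26KN\le52\gamma T<T$ rounds. Define the relative gap of round $t$ by
$$\delta_t=1-\mathbb E_t[v_t]/\mu\in[0,1].$$
We first reduce the theorem to a bound on $\sum_t\delta_t$. We then treat calibration, learning and scale tracking in turn.

**Step 1: Reduction to hidden values.** It suffices to prove
$$\frac1T\,\mathbb E\sum_{t=1}^T\delta_t=O\big(\gamma+(\mu n)^{-1/2}+e^{-\gamma\mu n/32}\big)\tag{6}$$
for functions that satisfy
$$f'(s)\ge w:=\frac{\gamma f(\mu T)}{2\mu T}\quad\text{for all }s>0.\tag{7}$$

To see this, take any $f$ and put $\eta=\gamma f(\mu T)/(\mu T)$. Define
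$$\tilde f(s)=f(s)+\int_0^s(\eta-f'(y))_+\,dy.$$
This function is concave, has slope at least $\eta$, and satisfies $\tilde f(\mu T)\le2f(\mu T)$. So it satisfies (7). It equals $f$ up to $s_0=\inf\{s>0:f'(s)\le\eta\}$, which may be infinite.

Run the algorithm on $f$ and on $\tilde f$ with the same randomness, and let $\tilde S_T$ be the final total under $\tilde f$. The arms and values agree up to and including the first round in which the total exceeds $s_0$. There are two cases.

- If there is such a round, then $f'(S_T)\le\eta$. Hence $f(\mu T)-f(S_T)\le\eta\mu T=\gamma f(\mu T)$.
- Otherwise $S_T=\tilde S_T$, and concavity gives $f(S_T)\ge f(\mu T)\min\{1,\tilde S_T/(\mu T)\}$.

The martingale $\sum_t(v_t-\mathbb E_tv_t)$ has variance at most $\mu T$. With $\delta_t$ taken from the run on $\tilde f$, we get
$$1-\frac{\mathbb Ef(S_T)}{f(\mu T)}\le\gamma+\mathbb E\Big(1-\frac{\tilde S_T}{\mu T}\Big)_+\le\gamma+\frac1{\sqrt{\mu T}}+\frac1T\,\mathbb E\sum_t\delta_t.$$
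This proves the reduction. From now on, we assume (7).

**Step 2: Calibration.** Suppose $\mathcal E$ holds, and let $w_i$ be the slope at the end of the $i$-th calibration probe. Lemma 1 and (1) give $\theta_i\ge\mu w_i/4$ for all $i$. For $i\ge2$ they also give
$$\theta_i\le6\mu w_{i-1},\qquad\tau w_i\le M_i\le w_{i-1}.$$
Since $6KN\le T$ and $KN\ge\gamma T$, the first probe satisfies
$$\frac{\mu w_1}4\le\theta_1\le\frac{f(6\mu KN)}{KN}\le\frac{f(\mu T)}{\gamma T}=\frac{2\mu w}{\gamma^2}.$$
Hence $w_1\le8w/\gamma^2$. Next, for $1\le i\le 6$,
$$\frac\tau{6\mu}\le\frac{M_{2i}}{\theta_{2i+1}}\le\frac4\mu\cdot\frac{w_{2i-1}}{w_{2i+1}}.$$
The six slope ratios on the right have product $w_1/w_{13}\le8\gamma^{-2}$. One of them is therefore at most $\sqrt2\,\gamma^{-1/3}$. Thus $\tau/(6\mu)\le Q\le6\gamma^{-1/3}/\mu$. Using $\gamma^2n\ge1$, we obtain
$$\frac{m\mu}{8\tau}\ge3\lambda,\qquad\gamma^2n\le m\le2\gamma^2n+\frac{864\lambda\gamma^{-1/3}}\mu.\tag{8}$$
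The initial scale satisfies
$$\mu w_{13}\le4\theta_{13}\le192\mu w/\gamma^2.\tag{9}$$
In Steps 3–5 we condition on a calibration history in $\mathcal E$. In particular, $m$ and $L$ are fixed.

**Step 3: Valid rounds.** Call a round of the main phase *valid* if all probes completed before it were sound. Validity is determined before the round is played, and the valid rounds form an initial part of the main phase.

The main phase has at most $T/L\le\gamma^{-2}$ probes. By Lemma 1(c) and (8), each is unsound with conditional probability at most $\gamma^3$. So the expected number of invalid rounds is at most $\gamma T$.

Let $c_t$ be the scale in round $t$, and write $x_t=r_t/c_t$ in probes as well as in blocks. By (9), Lemma 1(b) and the halving rule, every valid round has
$$c_t\ge\mu f'(S_{t-1})\ge\mu w.\tag{10}$$
The valid rounds therefore split into at most $1+\log_2(192/\gamma^2)\le4\lambda$ intervals of constant scale. We call these intervals *stretches*.

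We must also account for the bending of $f$ within a single round. Put $h(s)=f(s+1)-f(s)$. This function is nonincreasing, and $0\le h(s)\le f'(s)$. For valid $t$, define
$$\rho_t=\frac{\mu f'(S_{t-1}+1)}{c_t}\in(0,1],\qquad b_t=\frac{h(S_{t-1})-h(S_t)}{c_t}\ge0.$$
The weight $\rho_t$ is determined before round $t$ and is nonincreasing within a stretch. We have the identity
$$r_t=f(S_t+1)-f(S_{t-1}+1)+h(S_{t-1})-h(S_t).$$
Together with concavity, (1) and (10), it gives
$$\frac{\rho_tv_t}\mu\le x_t\le\frac{\rho_tv_t}\mu+b_t,\qquad x_t\le\frac{v_t}\mu.\tag{11}$$
Within a stretch, the $b_t$ telescope to a sum of at most $1/\mu$, by (10). Hence
$$\sum_{t\text{ valid}}b_t\le b:=4\lambda/\mu.\tag{12}$$

**Step 4: Weighted regret of the blocks.** Let $G$ be the expected sum of $\rho_t\delta_t$ over valid block rounds. Put $\Gamma=\max\{\gamma,2(\mu n)^{-1/2}\}$, so that $\Gamma\le2\sqrt\gamma$ by (5). We prove
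$$G\le16\Gamma T+\lambda(b+1)+66Te^{-\gamma\mu n/32}.\tag{13}$$

By (11), a valid overflow at level $j-1$ requires $\kappa_{j-1}<1/\mu$. So only levels with $\gamma_j\le\Gamma$ occur in valid rounds, and there are at most $\lambda$ such levels. Fix one of them, and drop the index $j$ from $\kappa,\alpha,B,\psi,D$. By (5), $\kappa/B=\gamma_j\lambda\le1/2$.

*One update.* Let $e_a$ be the $a$-th coordinate vector, and put $u=(1-\gamma)e_{a^*}+(\gamma/K)\mathbf 1$. Suppose arm $a$ yields $x\in[0,\kappa]$, and put $g=xe_a/p_a$. The maximizer $p'$ is interior, so $g-\nabla\psi(p')+\nabla\psi(p)$ is a multiple of $\mathbf 1$. Taking the inner product with $u-p'$ gives
$$D(u,p')=D(u,p)-\langle u-p,g\rangle+\big[\langle p'-p,g\rangle-D(p',p)\big].\tag{14}$$
Write $p'_a=(1+s)p_a$. Keeping only coordinate $a$ of the divergence, we see that the bracket is at most
$$sx-B\big(s-\log(1+s)\big)-\alpha\sqrt{p_a}\,\big(\sqrt{1+s}-1\big)^2.$$
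This is nonpositive for $s\le0$. It is also nonpositive for $s\ge3$, since then $s-\log(1+s)\ge s/2$, while $x\le B/2$. For $0\le s\le3$ it is at most $sx-\alpha\sqrt{p_a}\,s^2/9$. In all cases, the bracket is at most $9x^2/(4\alpha\sqrt{p_a})$.

*Expected drift.* Let $I$ be the set of valid block rounds at level $j$. For the analysis of this level, treat an overflow as an update with $x=0$, which leaves $p$ unchanged. For $t\in I$, let $q_t$ be the conditional probability of an overflow if $a^*$ is pulled.

By (11), the truncated reward $x_t\mathbf 1\{x_t\le\kappa\}$ has the following properties, given the past.

- Under each arm, its mean is at most $1$ and its second moment is at most $\kappa$.
- Under $a^*$, its mean is at least $\rho_t-q_t/\mu$.
- Under $a_t\sim p$, its mean is at most $\rho_t(1-\delta_t)+\mathbb E_tb_t$.

Since $\sum_a\sqrt{p_a}\le\sqrt K$, the bracket in (14) has expectation at most $9\kappa\sqrt K/(4\alpha)=9\gamma_j/4$. Also $\mathbb E_t\langle u,g\rangle\ge\rho_t-q_t/\mu-\gamma$. Therefore
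$$\mathbb E_tD(u,p')\le D(u,p)-\rho_t\delta_t+\mathbb E_tb_t+4\gamma_j+q_t/\mu.\tag{15}$$

*A potential.* Let $p^t$ be the distribution of level $j$ after round $t$. It is initially uniform and changes only in rounds of $I$. Define
$$Y_t=B+D(u,p^t)+4\gamma_jT+b-\sum_{s\in I,\,s\le t}(4\gamma_j+b_s),\qquad H_t=\sum_{s\in I,\,s\le t}\rho_s\delta_s.$$
At the uniform distribution,
$$D(u,p^0)=\psi(u)-\psi(p^0)\le2\alpha\sqrt K+BK\lambda=3\gamma_jT.$$
Thus $Y_0\le8\gamma_jT+b$.

Put $y=u_{a^*}/p^t_{a^*}$. By (12), $\log y\le y/2$ and $u_{a^*}\ge1/2$,
$$Y_t\ge B+D(u,p^t)\ge B(y-\log y)\ge\frac B{4p^t_{a^*}}.\tag{16}$$
For $t\in I$, inequality (15) becomes
$$\mathbb E_t[Y_t+H_t]\le Y_{t-1}+H_{t-1}+q_t/\mu.\tag{17}$$

The term $q_t/\mu$ is the cost of unseen large rewards. We offset it with the chance that such a reward ends the level. Let $\chi_t$ be the indicator that no round of $I$ up to $t$ has overflowed. For $t\in I$, write $\pi=p^{t-1}_{a^*}$. With conditional probability $\pi q_t$, arm $a^*$ is pulled and overflows, so that $\chi_t=0$ and $p^t=p^{t-1}$.

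*Case $\mu B\ge4$.* For $t\in I$, (16) gives
$$\mathbb E_t[(1-\chi_t)Y_t]\ge\pi q_t\cdot\frac B{4\pi}\ge\frac{q_t}\mu.$$
By (17), $\chi_tY_t+H_t$ is a supermartingale. Hence $\mathbb EH_T\le Y_0$.

*Case $\mu B<4$.* Put $\beta=\mu B/8<1/2$ and $Z_t=Y_t+H_t$. Concavity gives
$$Z_t^\beta\le(1-\beta)Z_{t-1}^\beta+\beta Z_{t-1}^{\beta-1}Z_t.$$
So for $t\in I$, by (17),
$$\begin{aligned}\mathbb E_t[\chi_tZ_t^\beta]&\le(1-\beta)(1-\pi q_t)Z_{t-1}^\beta+\beta Z_{t-1}^{\beta-1}(Z_{t-1}+q_t/\mu)\\&=Z_{t-1}^\beta+q_tZ_{t-1}^{\beta-1}\big(B/8-(1-\beta)\pi Z_{t-1}\big)\le Z_{t-1}^\beta.\end{aligned}$$
The last inequality uses (16). Thus $\chi_tZ_t^\beta$ is a nonnegative supermartingale. Ville's inequality gives $\mathbb P(\sup_t\chi_tZ_t\ge z)\le(Y_0/z)^\beta$.

An overflow can occur only in the last round of $I$, and that round adds at most $1$ to $H_T$. So $H_T\le1+\min\{T,\sup_t\chi_tZ_t\}$, and
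$$\mathbb EH_T\le1+\int_0^T(Y_0/z)^\beta\,dz\le1+2T(Y_0/T)^\beta.$$
By (5), $Y_0/T\le16\sqrt\gamma+4\lambda\gamma\le\gamma^{1/4}$. Hence
$$(Y_0/T)^\beta\le e^{-\lambda\beta/4}=e^{-\gamma_j\mu n/32}.$$

In both cases, level $j$ contributes at most $8\gamma_jT+b+1+2Te^{-\gamma_j\mu n/32}$ to $G$. The relevant $\gamma_j$ sum to at most $2\Gamma$. Also $\sum_{j\ge0}e^{-2^jz}\le33e^{-z}$ for $z\ge1/32$. This proves (13).

**Step 5: Removing the weights.** It remains to count the probe rounds and the block rounds in which $\rho_t$ is small.

Fix $\epsilon>0$, and consider either the valid probes or the valid blocks that begin with $\rho_t\le\epsilon/2$. Let $U$ be the set of their rounds. Call one of them *poor* if its sum of $x_t$ is below $\epsilon L$, and let $J$ be the number of poor ones. Membership of $t$ in $U$ is determined before round $t$, and $\rho_t\le\epsilon/2$ throughout $U$. By (11) and (12),
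$$\epsilon\,\mathbb E\big[|U|-LJ\big]\le\mathbb E\sum_{t\in U}x_t\le\frac\epsilon2\,\mathbb E|U|+b.$$
Therefore
$$\mathbb E|U|\le2L\,\mathbb EJ+2b/\epsilon.\tag{18}$$

*Probes that begin with $\rho_t\le1/32$.* Take $\epsilon=1/16$. By Lemma 1(a), a completed probe that does not halve $c$ has total reward at least $Kmc/8=Lc/16$, so it is not poor. Every poor probe therefore ends a stretch, and $J\le4\lambda$. By (18), these probes take at most $8\lambda L+32b$ rounds in expectation.

*Probes that begin with $\rho_t>1/32$.* Such a probe follows a complete block in which $\rho_t>1/32$ throughout and $\sum x_t<L/256$. By (11), that block has $\sum v_t<\mu L/8$. There are two possibilities for the block.

- If $\sum\delta_t\ge L/4$, then $L\le128\sum\rho_t\delta_t$. In total, such probes take at most $128G$ rounds in expectation.
- If $\sum\delta_t<L/4$, take $X_t=\min\{v_t,\tau\}/\tau$. By (3), $\sum\xi_t\ge\mu L/(2\tau)$, so $\sum(\xi_t/2-X_t)\ge\mu L/(8\tau)\ge3\lambda$. By (2), this has conditional probability at most $\gamma^3$ for each block. There are at most $T/L$ complete blocks.

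So the expected number $P$ of valid probe rounds satisfies
$$P\le8\lambda L+32b+128G+\gamma T.$$

*Blocks that begin with $\rho_t\le1/512$.* Take $\epsilon=1/256$. Every poor block is followed by a complete valid probe, with at most one exception at the horizon. So $L\,\mathbb EJ\le P+L$. By (18), these blocks take at most $2P+2L+512b$ rounds in expectation.

*All other valid blocks.* In each stretch, at most one block begins with $\rho_t>1/512$ and later reaches $\rho_t\le1/512$. Such blocks take at most $4\lambda L$ rounds in total. In every remaining valid round, $\delta_t\le512\rho_t\delta_t$.

Adding these contributions gives
$$\mathbb E\sum_{t\text{ valid}}\delta_t=O(G+\lambda L+b+\gamma T).\tag{19}$$

**Step 6: Summing up.** Calibration and invalid rounds contribute $O(\gamma T)$ to $\mathbb E\sum_t\delta_t$. The complement of $\mathcal E$ is covered by (4). Combining (8), (12), (13) and (19), we get
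$$\frac1T\,\mathbb E\sum_t\delta_t=O\Big(\gamma+(\mu n)^{-1/2}+e^{-\gamma\mu n/32}+\lambda\gamma^2+\frac{\lambda^2\gamma^{-1/3}}{\mu n}\Big).$$
We have $\lambda\gamma^2\le\gamma$. By (5), the last term is at most $\lambda^2\gamma^{1/6}(\mu n)^{-1/2}$, and $\lambda^2\gamma^{1/6}$ is bounded by a universal constant. This proves (6), and hence the theorem. □

**Corollary 1.** *With $\gamma=\sqrt{K/T}$, PMD-BCAR has relative regret $O(\sqrt{K/T}/\mu^*)$ on every instance. If $\mu^*\ge16\sqrt{K/T}\log(T/K)$, its relative regret is $O(\sqrt{K/(\mu^*T)})$.*

*Proof.* The exponential term in Theorem 2 is $e^{-\mu\sqrt n/32}$. It is always at most $32/(\mu\sqrt n)$. Under the stated condition it is at most $n^{-1/2}$. □

**Corollary 2.** *There is a universal constant $C'$ with the following property. For every algorithm $A$, there is a $\gamma$ such that*
$$W_{\text{PMD-BCAR}(\gamma)}(\nu)\le C'\,W_A(\nu)\quad\text{for all }0<\nu\le1/2.$$

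*Proof.* If $\gamma_A\ge1/768$, the claim follows because relative regret is at most $1$. Otherwise take $\gamma=384\gamma_A$. Theorem 1 at $\nu=1/2$ shows that $\gamma\ge n^{-1/2}$. Theorem 2 then gives
$$W_{\text{PMD-BCAR}(\gamma)}(\nu)=O\big(\gamma_A+\min\{1,(\nu n)^{-1/2}\}+e^{-12\gamma_A\nu n}\big).$$
By Theorem 1, each term is $O(W_A(\nu))$. □

## 4 Parametric Case

Suppose now that the agent is given $\sigma>1$ with $\mu^*\ge1/\sigma$. The same algorithm is optimal once $\gamma$ is tuned to $\sigma$.

**Theorem 3.** *If $K\sigma/T\le1/4$, then PMD-BCAR($\sqrt{K\sigma/T}$) has relative regret $O(\sqrt{K\sigma/T})$ on every instance with $\mu^*\ge1/\sigma$. For every $\sigma\ge2$,*
$$\inf_AW_A(1/\sigma)=\Theta\big(\min\{1,\sqrt{K\sigma/T}\}\big).$$

*Proof.* For $\gamma=\sqrt{\sigma/n}$, we have $(\mu^*n)^{-1/2}\le\gamma$ and $\gamma\mu^*n\ge1/\gamma$. The exponential term in Theorem 2 is thus at most $32\gamma$, which gives the first claim. If $K\sigma/T>1/4$, the trivial upper bound $1$ suffices. The lower bound is Theorem 1 with $\nu=1/\sigma$. □

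## 5 Evaluation of the Bounds

This evaluation is analytical. We ran no simulations, and our constants are large and have not been optimized.

| Setting | Yu et al. [2024] | This paper (tight) |
|---|---|---|
| Fundamental, fixed $\mu^*$ | $O((K\log T/T)^{1/3}\log K)$ | $O(\sqrt{K/T})$ |
| Fundamental, $\mu^*\ge16\sqrt{K/T}\log(T/K)$ | Dependence on $\mu^*$ not given | $O(\sqrt{K/(\mu^*T)})$ |
| Parametric | $O(\sigma\sqrt{K/T}\log T)$ | $O(\sqrt{K\sigma/T})$ |

Table 1: Upper bounds on relative regret.

**Impact of Prior Knowledge.** One could apply the earlier parametric algorithm in the fundamental case by guessing $\sigma$. The first bound of Corollary 1 improves on the resulting guarantee by a factor $\log T$, even for the perfect guess $\sigma=1/\mu^*$.

**Impact of the Best Mean.** The range in Corollary 1 is optimal, including its logarithm. Suppose $W_A(1/2)\le C_1n^{-1/2}$ for a constant $C_1$, and take $\nu=(\log n)/(96C_1\sqrt n)$ with $n$ large. Theorem 1 gives $W_A(\nu)\ge n^{-1/8}/20$. An agent that knew $\nu$ could achieve $O(n^{-1/4})$, by Theorem 3. The fundamental case is therefore polynomially harder than the parametric case.

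**Impact of the Parameter $\gamma$.** Any algorithm with $W_A(1/2)\le\gamma$ loses a constant fraction of the optimum in the worst case once $\nu\le K/(\gamma T)$. Conversely, the relative regret of PMD-BCAR($\gamma$) vanishes whenever $\gamma\to0$ and $\gamma\mu^*T/K\to\infty$.

## 6 Related Work

**Concave Rewards.** The model and the closest results are due to Yu et al. [2024], whose algorithms eliminate arms using sliding windows. Agrawal and Devanur [2014] optimize a known concave function of observed outcomes. Li [2026] studies adaptation to an unknown scale in improving bandits, where each arm has its own concave reward curve.

**Decaying and Rescaled Rewards.** Lykouris et al. [2020] let an adversary multiply all means by a common factor. They use the learner's own reward as a proxy for that factor, and they show that log-barrier mirror descent is robust to it. Their rewards have a known range, and their regret is additive. The observation that old samples remain optimistic when rewards decay is familiar from rotting bandits [Seznec et al., 2019].

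**Unknown Range.** Hadiji and Stoltz [2023] prove a trade-off between distribution-free and distribution-dependent regret for stationary bandits with unknown range. The third bound of Theorem 1 adapts their construction. Genalti and Metelli [2026] establish a related frontier for heavy-tailed rewards. Corollary 2 follows the view of adaptation as Pareto optimality taken by Hadiji [2019]. Caps that grow with the observations appear in scale-free adversarial bandits, for example in Chen and Zhang [2024].

**Mirror Descent.** The square-root regularizer goes back to Audibert and Bubeck [2009], and the bandit log-barrier to Foster et al. [2016]. Bubeck et al. [2018] add a log-barrier to stabilize another regularizer, and Pogodin and Lattimore [2019] combine the same two regularizers as we do. Identity (14) and the estimate after it are standard in this literature. The ingredients added here are the greedy scale certificate, its calibration, and the analysis of a potential that is stopped by an overflow.

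## 7 Conclusion

We determined the worst-case relative regret of BCAR up to universal constants, in both the fundamental and the parametric case. Our lower bounds use only linear functions of unknown slope. Arbitrary unknown curvature therefore costs only a constant factor more than an unknown scale. Sharp gap-dependent and variance-dependent bounds remain open, as does an optimal algorithm with practical constants.
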